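# Sharp smoothness of locally invariant manifolds and foliations in square matrix factorisation

Claude

*Autonomous unpublished manuscript*

**Abstract.** MacDonald's theorems on locally invariant manifolds and foliations obtain finitely many derivatives from spectral inequalities, and were designed for large-step gradient descent. We show that these inequalities give the exact number of derivatives in a basic instance of that application: factorising an invertible $n\times n$ matrix, with $n\ge2$ and simple top singular value $\sigma_1$, into two square factors. The step size $\eta<1/\sigma_1$ must avoid an explicit sequence converging to $1/\sigma_1$; every $\eta\le0.94/\sigma_1$ is allowed. At every minimiser whose top Hessian eigenvalue is simple and equal to $2/\eta$, the centre manifold and the stable foliation have unique germs. Each is $C^k$ near a neighbouring minimiser if and only if the corresponding inequality of order $k$ holds there. In particular neither is $C^\infty$, and the largest balls on which they are $C^k$ have radius of order $1/k$.

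## 1 Introduction

The theorems of MacDonald [9] supply, for every finite $k$, a $C^k$ centre manifold and a $C^k$ stable foliation for gradient descent near a minimiser at the edge of stability. The neighbourhood on which their hypotheses hold shrinks as $k$ grows. One might hope that this reflects only the worst case. Gradient maps have symmetric derivatives, standard objectives are polynomials with large symmetry groups, and local invariance often leaves room to choose a smoother manifold. We show that in square matrix factorisation none of this helps.

**Matrix factorisation at the edge of stability:** Let $n\ge2$, and let $Y\in\mathbb R^{n\times n}$ have singular values $\sigma_1>\sigma_2\ge\dots\ge\sigma_n>0$. For $0<\eta<1/\sigma_1$, consider
$$\ell(U,V)=\tfrac12\|UV-Y\|_F^2,\qquad f=\mathrm{id}-\eta\nabla\ell,\qquad U,V\in\mathbb R^{n\times n}.$$
The minimisers form a manifold $X=\{UV=Y\}$ of fixed points. Write $\lambda(x)$ for the top Hessian eigenvalue at $x\in X$; its minimum is $2\sigma_1$. We call $x_0\in X$ an *edge point* if $\lambda(x_0)$ is simple and equals $2/\eta$. The map $f$ may or may not be locally invertible there.

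The dynamics near such points are studied in [2, 4]. MacDonald and Vidal [10] use a centre manifold and a stable foliation to obtain a finitely differentiable normal form near flat minima, with matrix factorisation as their main example.

**Invariant manifolds:** Van Strien [15] constructed a polynomial vector field with no $C^\infty$ centre manifold, by arranging resonances at equilibria which accumulate at the origin; see also [13]. A related obstruction arises when a manifold determined at one end of a heteroclinic orbit fails to match the smooth manifold determined at the other [3, 7]. These arguments use a system built for the purpose, a perturbation, or the assumption that some constant is nonzero. They do not decide the question for a prescribed objective, where the obstructions have arbitrarily high order. We know of no earlier determination of the exact smoothness for a standard learning problem.

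**Invariant foliations:** Spectral bounds on transverse regularity are known to be optimal for suitable Anosov systems [5], and asymptotic phase can lose a derivative when the system is only finitely smooth [1]. These examples are again obtained by construction or perturbation. Here the map is a fixed cubic polynomial, and every nearby orbit converges.

**Basic definitions and statement of results:** Let $x_0$ be an edge point and let $B_r$ be the ball of radius $r$ about it. For $x\in X$ near $x_0$, let $E_x^+$ be the top Hessian eigenline and $E^-_x=(T_xX\oplus E_x^+)^\perp$. Put
$$\mu(x)=1-\eta\lambda(x),\qquad \nu(x)=\|Df_x|_{E^-_x}\|.$$

**Definition 1.1.** Let $r>0$ be small.

1. A **centre manifold of radius $r$** is an embedded $C^1$ submanifold $N$ of dimension $n^2+1$ which contains $X\cap B_r$, is tangent along it to $TX\oplus E^+$, and satisfies $f(N)\cap B_r\subset N$.
2. A **stable foliation of radius $r$** is a $C^1$ foliation $\mathcal F$ of $B_r$, tangent to $E^-$ along $X\cap B_r$, such that $Df(T_w\mathcal F)\subset T_{f(w)}\mathcal F$ whenever $w,f(w)\in B_r$.

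This is the local invariance of [9], with the size of the neighbourhood recorded. At a single minimiser $x$, the hypothesis $\rho_k^+<1$ of [9, Theorem 1.2] and the order-$k$ inequality of [9, Corollary 1.4] read
$$\nu<\min\{1,|\mu|\}^k,\tag{M$_k$}$$
$$\nu\max\{1,|\mu|\}^k<\min\{1,|\mu|\}.\tag{F$_k$}$$
Near $x_0$, the first can fail only where $\eta\lambda<2$, and the second only where $\eta\lambda>2$.

To state the restriction on the step size, set $\kappa=(1-\eta^2\sigma_1^2)^{1/2}$ and $b=(1-\kappa)/(2\kappa)$. Let $\omega>0$ solve
$$\omega(\omega+b)=(1+b)^2\left(\frac12+\frac{1+\kappa}{(1+\kappa)^2+\eta^2\sigma_2^2}\right).\tag{1}$$
We call $\eta$ **admissible** if $\omega\notin\mathbb Z$.

The last factor in (1) lies strictly between $1$ and $\frac12+\frac1{1+\kappa}$. It follows that $1<\omega<2$ when $\kappa\ge\frac13$, so every $\eta\le2\sqrt2/(3\sigma_1)$ is admissible. Since $\omega$ is analytic in $\eta$ and tends to infinity as $\eta\to1/\sigma_1$, the inadmissible values form a sequence converging to $1/\sigma_1$.

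**Theorem 1.2 (Exact smoothness of the manifold).** *Let $Y$ be as above, let $\eta$ be admissible and let $x_0$ be any edge point. There are $r_0,c>0$ such that the following holds for all $r\le r_0$, $x\in X\cap B_{cr}$ and $k\ge1$. All centre manifolds of radius $r$ have the same germ at $x$, and this germ is $C^k$ if and only if $(\mathrm M_k)$ holds at $x$.*

**Theorem 1.3 (Exact smoothness of the foliation).** *Under the same hypotheses, and for the same $r$, $x$ and $k$, all stable foliations of radius $r$ have the same germ at $x$. This germ is $C^k$ if and only if $(\mathrm F_k)$ holds at $x$.*

**Corollary 1.4.** *Under the same hypotheses, there is no $C^\infty$ centre manifold and no $C^\infty$ stable foliation at $x_0$ of any radius. For each of the two objects, the supremum of the radii $r\le r_0$ at which it exists in class $C^k$ is $\Theta(1/k)$.*

Thus the manifold theorem of [9] cannot be improved in this example by a single derivative. Corollary 1.4 of [9] obtains a $C^{k-1}$ foliation from the inequalities of order $k$, and its author suspects that $C^k$ is true. In this example $C^k$ is true, and it is the limit.

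The theorems concern the objects passing through an edge point; those built only around a minimiser off the edge may be smoother. We make no claim about inadmissible step sizes, about $\eta=1/\sigma_1$, or about deeper or rectangular factorisations.

Several ingredients of the proof are known. The local phase portrait is the self-stabilisation of [2], an elliptic bifurcation without parameters in the sense of [8]. The comparison of the two ends of an orbit is as in [3, 7]. We also use Poincaré linearisation and the fact that symmetric matrices with a repeated eigenvalue have codimension two [16]. What is new is the proof that the obstructions do not vanish:

1. An extra derivative forces an analytic identity on the family of heteroclinic orbits. This identity singles out one Hessian eigenvalue at the point where the orbit arrives.
2. We continue the identity along the whole edge, to orbits arriving at a double top eigenvalue. Monodromy there permutes the eigenvalues. The identity therefore holds for all of them, which leads to a contradiction.
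3. Two facts about special orbits complete the argument. One is a transversality statement, reduced to a hypergeometric equation as in the Rosen–Zener model [12]; it is the only use of admissibility. The other is a non-invertible analogue, for scalar factorisation, of Ushiki's theorem on saddle connections [14].

**Structure of paper:** Section 2 constructs the family of heteroclinic orbits and determines the monodromy we need. Section 3 proves Theorem 1.2. Section 4 proves Theorem 1.3 and Corollary 1.4. Section 5 contains four technical lemmas.

## 2 Setup

### 2.1 Notation

After an orthogonal change of variables, $Y=\mathrm{diag}(\sigma_1,\dots,\sigma_n)$. Replacing $(U,V,Y)$ by $(\sqrt\eta\,U,\sqrt\eta\,V,\eta Y)$, we assume $\eta=1$ and $\sigma_1<1$. With $R=UV-Y$, $P=UU^T$ and $Q=V^TV$,
$$f(U,V)=(U-RV^T,\ V-U^TR),\qquad R\circ f=R-PR-RQ+R(UV)^TR.\tag{2}$$
The orthogonal group acts by symmetries $(U,V)\mapsto(UO,O^TV)$, so we replace $X$ by its component $\det U>0$. Let $\Sigma\subset X$ be the set of edge points.

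On $X$ we have $Q=YP^{-1}Y$. Let $p_1\ge\dots\ge p_n$ and $q_1\ge\dots\ge q_n$ be the eigenvalues of $P$ and $Q$. By (2), the eigenvalues of $Df$ normal to $X$ are the *multipliers*
$$m_{ij}=1-p_i-q_j.$$
In particular $\lambda=p_1+q_1$ and $\mu=m_{11}$. The multipliers are also defined, without an ordering, on the complexification $X^{\mathbb C}\cong GL_n(\mathbb C)$.

Let $X_s^{\mathbb C}$ be the set where all multipliers have modulus less than one. Let $X_u^{\mathbb C}$ be the set where one of them, $\mu$, has modulus greater than one and the others have modulus less than one. Dropping the superscript denotes real points.

Near $X_s^{\mathbb C}$, (2) shows that $R$ decays geometrically and the iterates converge locally uniformly. So the basin $\mathcal B$ of $X_s^{\mathbb C}$ is open, and
$$\pi=\lim_{j\to\infty}f^j:\mathcal B\to X^{\mathbb C}_s$$
is holomorphic. The pair $(\pi,R)$ is a chart near each point of $X_s^{\mathbb C}$.

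Over $X_u^{\mathbb C}$, the $\mu$-eigenlines form a holomorphic line bundle $E^+$. Poincaré's formula
$$\psi(\xi)=\lim_{j\to\infty}f^j(x+\mu^{-j}\xi),\qquad \xi\in E^+_x,$$
defines a holomorphic map on its total space. It satisfies $f(\psi(\xi))=\psi(\mu\xi)$ and parametrises the strong unstable curves.

Diagonal pairs $U=\mathrm{diag}(u_i)$, $V=\mathrm{diag}(v_i)$ with $u_iv_i=\sigma_i$ for $i\ge2$ form an invariant set. On it only $(u_1,v_1)$ moves, by the *scalar map*
$$(u_1,v_1)\mapsto(u_1-\rho v_1,\ v_1-\rho u_1),\qquad \rho=u_1v_1-\sigma_1.\tag{3}$$
This is the case $n=1$ of (2). It has the edge point $(u_*,v_*)=(\sqrt{1-\kappa},\sqrt{1+\kappa})$.

### 2.2 Common framework

**Lemma 2.1.** *The set $\Sigma$ is connected, and the gradient $\nabla\lambda$ along $X$ does not vanish on it.*

*Proof.* Polar decomposition identifies $X$ with $\{P>0\}\times SO(n)$. The function $\lambda=\|P\|+\|YP^{-1}Y\|$ is convex in $P$, has compact sublevel sets, and equals $2\sigma_1<2$ at $P=Y$. So $\{P:\lambda=2\}$ is a topological sphere containing no critical point.

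The set where $p_1=p_2$ or $q_1=q_2$ is a semialgebraic cone of codimension two. Each ray meets the sphere at most twice, since $\lambda(sP)=sp_1+q_1/s$. The cone therefore meets the sphere in codimension at least two, and does not disconnect it. ∎

Fix $x_0\in\Sigma$ and $\theta\in(\nu(x_0),1)$. Applied with $k=2$ to a small neighbourhood of $x_0$ in $X$, [9, Corollary 1.4] gives a $C^2$ centre manifold $N$ and a $C^1$ stable foliation $\mathcal F$ on a ball $B$ about $x_0$. Take $B$ so small that $\nu<\theta<|\mu|$ on $X\cap B$, that $f|_N$ is a diffeomorphism onto its image, and that $Df$ contracts $T\mathcal F$ by the factor $\theta$. All points in the next proposition are real.

**Proposition 2.2.** *There are $r_0,c>0$ such that, for $r\le r_0$:*

1. *Every $w\in(N\setminus X)\cap B_{cr}$ has a two-sided orbit in $(N\setminus X)\cap B_{r/2}$, and lies on $\psi(E^+_x)$ for some $x\in X_u\cap B_r$.*
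2. *If $x\in X_u\cap B_{r_0}$, then $\psi(E_x^+\setminus0)\subset(N\setminus X)\cap\mathcal B$. Moreover $\psi$ is a local diffeomorphism to $N$ along $E_x^+$, and $\pi\circ\psi$ is a submersion to $X$ along $E_x^+\setminus0$.*
3. *Every forward orbit starting in $B_{cr}$ stays in $B_{r/2}$ and converges to a point of $X$.*
4. *Every centre manifold of radius $r$ has the same germ as $N$ at each point of $N\cap B_{cr}$.*

*Proof.* Write a point of $N$ as $y+ze(y)+h$. Here $y$ is the nearest point of $X$, $e(y)$ is a unit vector in $E_y^+$, and $h\in E_y^-$ is $O(z^2)$. The component of $\nabla^3\ell[e,e]$ tangent to $X$ is $\nabla\lambda$. Denoting the next iterate by a prime, Taylor expansion gives
$$y'=y-\tfrac12z^2\nabla\lambda(y)+O(z^3),\qquad z'=\mu(y)z-\tfrac12\nabla^3\ell[e,e,e]\,z^2+O(z^3).$$
Put $t=\lambda(y)-2$. Since $\mu^2\ne\mu$, a substitution $a=2^{-1/2}|\nabla\lambda(y)|\,(z+c_0(y)z^2)$ removes the quadratic term, and
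$$y'=y+O(a^2),\qquad t'=t-a^2+O(a^3),\qquad a'=-(1+t)a+O(a^3).\tag{4}$$

For $I=t^2+a^2$ we obtain $I'=I(1+O(a^2))$, while $a^2\le2(t-t')$. Along an orbit segment near $x_0$, the sum of the $a_j^2$ is therefore bounded by a telescoping sum. This gives first $I_j\asymp I_0$, and then
$$\sum_j a_j^2=O(I_0^{1/2}),\qquad I_j=I_0\big(1+O(I_0^{1/2})\big),\qquad |y_j-y_0|=O(I_0^{1/2}).\tag{5}$$
So the orbit continues in both directions and converges at both ends to points of $X$. If $a_0\ne0$, then no $a_j$ vanishes and the limiting values of $t$ are nonzero. Since $a_j\to0$ at both ends, (4) forces $t_{-\infty}>0>t_{+\infty}$, and the convergence is exponential.

The local strong unstable curve of $x\in X_u$ consists of the nearby points having a nearby backward orbit which converges exponentially to $x$. This does not require invertibility [6, §5]. Statement 1 follows.

Let $N'$ be any centre manifold of radius $r$, and let $x\in X_u\cap B_r$. The $C^1$ local diffeomorphism $f|_{N'}$ has its own strong unstable curve at $x$, which by the same characterisation is the germ of $\psi(E_x^+)$. The forward images of this germ stay in $N'$ while they stay in $B_r$. By statement 1, $N\cap B_{cr}\subset N'$. The dimensions agree, so statement 4 follows.

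The same argument for $N$ itself gives the inclusion in statement 2. The map $\psi$ is an immersion along the zero section, and $\pi|_N$ is a submersion along $X_s$. Both properties propagate along orbits because $f|_N$ is a local diffeomorphism.

Finally, a point $w$ near $x_0$ is joined to some $\bar w\in N$ by a path in its leaf of length $O(\mathrm{dist}(w,N))$. Inductively,
$$|f^j(w)-f^j(\bar w)|=O(\theta^j\,\mathrm{dist}(w,N)),\tag{6}$$
which gives statement 3. ∎

In particular $N$ is analytic off $X$ and near $X_u$. The proposition and its proof also apply to the scalar map, with $N$ an open subset of the plane.

We now assemble these orbits along the whole edge. For each $x_0\in\Sigma$, take $r_0$ so small that $X_u\cap B_{r_0}$ is connected, and let $\mathcal A$ be the union of these sets. It is connected by Lemma 2.1. A *collar* $\mathcal C$ is a component of the set of nonzero real vectors of $E^+$ over $\mathcal A$. It contains at least one ray over each point of $\mathcal A$.

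Let $\Omega$ be the component of the complex open set $\psi^{-1}(\mathcal B)$ which contains $\mathcal C$. It carries two holomorphic maps: the *departure* map $\pi_{\rm d}:\Omega\to X_u^{\mathbb C}$, which is the bundle projection, and the *arrival* map $\pi_{\rm a}=\pi\circ\psi$. Both are submersions along $\mathcal C$.

Call a point of $X_s^{\mathbb C}\cup X_u^{\mathbb C}$ *nonresonant* if its multipliers are distinct and nonzero, and:

- on $X_s^{\mathbb C}$, no multiplier is a product of two or more multipliers, repetitions allowed;
- on $X_u^{\mathbb C}$, for every multiplier $m\ne\mu$ and every $j\ge1$, the number $m\mu^j$ is neither $1$ nor a multiplier.

Let $\Omega^*\subset\Omega$ be the set where both departure and arrival are nonresonant.

**Lemma 2.3.** *Nonresonant points are open and dense in $X_s\cup X_u$. The set $\Omega^*$ is open and connected, and meets $\mathcal C$ in a dense set. Any loop in $\Omega$ based in $\Omega^*$ can be perturbed into $\Omega^*$.*

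*Proof.* At diagonal minimisers, with $s_i=u_i^2$, the multipliers are the Laurent polynomials $1-s_i-\sigma_j^2/s_j$. For $i\ne j$ these are irreducible and pairwise non-associate. For $i=j$ they are non-units in the single variable $s_i$. They are thus pairwise coprime, so no nontrivial multiplicative relation among them holds identically. There are only countably many relations, so at some point all of them fail. Symmetrising any one relation therefore gives a nonzero polynomial function on the connected manifold $X^{\mathbb C}$.

Away from the proper analytic set where a multiplier vanishes, only finitely many of the forbidden relations can occur locally. As $\pi_{\rm d}$ and $\pi_{\rm a}$ are submersions somewhere, $\Omega^*$ is obtained from $\Omega$ by removing a proper complex analytic subset twice in succession. The assertions follow. ∎

The next proposition drives both lower bounds.

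**Proposition 2.4 (Monodromy).** *Suppose the step size is admissible, and let $\xi_0\in\mathcal C\cap\Omega^*$. Every pair of permutations of the arrival eigenvalues $(p_i)$ and $(q_j)$ is realised by continuation around a loop in $\Omega^*$ based at $\xi_0$, along which every departure eigenvalue returns to itself.*

*Proof.* Let $\Delta\subset\Omega$ be the set where $P$ or $Q$ has a repeated eigenvalue at departure or arrival. By Lemma 2.3 it suffices to find loops in $\Omega\setminus\Delta$.

The maps $P$ and $Q$ are submersions from $X$ to the symmetric matrices. So $\Delta\cap\mathcal C$ has codimension two, and $\mathcal C\setminus\Delta$ is connected. Paths in this set preserve the ordering of eigenvalues, so we may move the base point within it.

We realise the transposition of the arrival eigenvalues $q_1$ and $q_j$, for any $j\ge2$. The symmetry $(U,V)\mapsto(V^T,U^T)$ gives the same construction for $p_1$ and $p_j$, and these transpositions generate all pairs of permutations.

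**Reaching a crossing:** Choose distinct $v_2,\dots,v_n$ in the interval $(\sigma_2/u_*,v_*)$, which is nonempty because $\sigma_2<\sigma_1$. Order them so that $v_2$ is the $j$th largest of $v_*,v_2,\dots,v_n$. A generic such choice makes the numbers $u_i=\sigma_i/v_i$, $i\ge2$, distinct from each other and from $\sigma_2/v_*$. They are all less than $u_*$. Taking $(u_1,v_1)=(u_*,v_*)$ gives a diagonal edge point.

Choose $\xi\in\mathcal C$ over a nearby diagonal point with $u_1^2+v_1^2=2+\varepsilon$, where $\varepsilon>0$ is small. Its orbit is an orbit of (3), running from $(u^{\rm d},v^{\rm d})$ to $(u^{\rm a},v^{\rm a})$ with $u^{\rm d}<u^{\rm a}$ and $v^{\rm a}<v^{\rm d}$.

Keep this scalar orbit fixed and increase $v_2$ to $v^{\rm a}$, with $u_2=\sigma_2/v_2$. Throughout, for $i\ge2$,
$$(u^{\rm d})^2+v_i^2<(u^{\rm a})^2+(v^{\rm a})^2<2,\qquad u_i^2+(v^{\rm d})^2<2.$$
So departure remains in $X_u$, arrival remains in $X_s$, and the path lies in $\Omega$.

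Before its endpoint, the path meets $\Delta$ at finitely many values of $v_2$. We avoid these by small complex detours in $v_2$. The arrival eigenvalue that began as $q_j$ remains $v_2^2$. At the endpoint it collides with $q_1=(v^{\rm a})^2$, and every other eigenvalue of the four matrices is simple.

**Encircling the crossing:** Near the endpoint, vary $v_2$, and also deform the departure point to $(Ue^{sZ},e^{-sZ}V)$, with $Z$ as in Lemma 5.3. Lift this family holomorphically to $\Omega$, keeping the same scalar orbit when $s=0$. The orbits remain block diagonal, with a leading $2\times2$ block.

For the arrival matrix $Q$ at the endpoint we have $\partial_{v_2}(Q_{11}-Q_{22})=-2v_2$ and $\partial_{v_2}Q_{12}=0$. Lemma 5.3 gives $\partial_sQ_{12}\ne0$. Hence $Q_{11}-Q_{22}$ and $Q_{12}$ are local coordinates on the family. The discriminant of the block is
$$(Q_{11}-Q_{22}+2iQ_{12})(Q_{11}-Q_{22}-2iQ_{12}).$$
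A small loop around the zero set of one factor exchanges the two colliding eigenvalues and fixes all others. Going out along the path, around this loop and back gives the transposition. ∎

**Lemma 2.5.** *After decreasing $r_0$, the following holds for $x\in X\cap B_{r_0}$ and $k\ge1$. If $(\mathrm M_k)$ fails at $x$, then every neighbourhood of $x$ contains a nonempty open set $O\subset X_s$ of nonresonant points on which $|m_{ij}|>|\mu|^k$, for a fixed $(i,j)\ne(1,1)$. If $(\mathrm F_k)$ fails, the same holds with $O\subset X_u$ and $|m_{ij}||\mu|^k>1$.*

*Proof.* Since $m_{12}\ne m_{22}$ at $x_0$, we have $\nu(x_0)>0$, so $\log\nu$ is Lipschitz near $x_0$. As $\nu<\theta$, failure of either inequality forces $k$ to be large when $r_0$ is small. The gradient of $\log|\mu|$ is bounded away from zero. So an arbitrarily small move away from $\Sigma$ makes the failure strict. Now apply Lemma 2.3. ∎

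## 3 Smoothness of the locally invariant manifold

Near $x\in X_s\cap B_{cr_0}$ we use the following coordinates. Let $R_1(y)$ be a unit top eigenvector of $R\mapsto P(y)R+RQ(y)$, and set
$$\zeta=\lim_{j\to\infty}\mu(\pi)^{-j}\,\mathrm{tr}\big(R_1(\pi)^T(R\circ f^j)\big).$$
By (2), successive terms differ by $O(|\mu|^{-j}|R\circ f^j|^2)$. Since $\nu<|\mu|<1$, the limit exists uniformly on a complex neighbourhood of $x$.

Complete $y=\pi$ and $\zeta$ to an analytic chart $(y,\zeta,u)$, using the components of $R$ orthogonal to $R_1(x)$. Then
$$f(y,\zeta,u)=\big(y,\ \mu(y)\zeta,\ G(y,\zeta,u)\big),\qquad N=\{u=h(y,\zeta)\},\tag{7}$$
and $\partial_uG$ has spectral radius $\nu(x)$ at $x$.

Let $\Phi$ be the linearising map of Lemma 5.1. Put $\Phi_{ij}=\Pi_i^P\Phi\,\Pi_j^Q$, where $\Pi_i^P$ and $\Pi_j^Q$ are the spectral projections of $P\circ\pi$ and $Q\circ\pi$. Then
$$\Phi=\sum_{i,j}\Phi_{ij},\qquad \Phi_{ij}\circ f=(m_{ij}\circ\pi)\,\Phi_{ij}.\tag{8}$$

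**Proposition 3.1.** *If the step size is admissible and $(\mathrm M_k)$ fails at $x\in X\cap B_{cr_0}$, then $N$ is not $C^k$ near $x$.*

*Proof.* Suppose that it is, and take $O$ and $(i,j)$ from Lemma 2.5. For $y\in O$, the function $\varphi(\zeta)=\Phi_{ij}(y,\zeta,h(y,\zeta))$ is $C^k$ and satisfies $\varphi(\mu\zeta)=m_{ij}\varphi(\zeta)$. By nonresonance its Taylor coefficients of order at most $k$ vanish. Hence
$$\varphi(\zeta)=m_{ij}^{-l}\varphi(\mu^l\zeta)=o\big(|\mu^k/m_{ij}|^l\big)\qquad(l\to\infty),$$
and $\varphi=0$.

By (8) and Proposition 2.2, $\Phi_{ij}\circ\psi$ vanishes on a nonempty open subset of some collar $\mathcal C$. Choose $\xi_0\in\Omega^*$ in this subset. The holomorphic germ of $\Phi_{ij}\circ\psi$ at $\xi_0$ vanishes at real points, so it is zero.

The function $\Phi\circ\psi$ is single-valued on $\Omega^*$, while the loops of Proposition 2.4 carry the pair $(\Pi_i^P,\Pi_j^Q)$ to every other pair. So all components vanish, and $\Phi(\psi(\xi_0))=0$. Since $\Phi=R+O(|R|^2)$, some iterate of $\psi(\xi_0)$ lies in $X$. This contradicts Proposition 2.2(2). ∎

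**Proposition 3.2.** *If $(\mathrm M_k)$ holds at $x\in X\cap B_{cr_0}$, then $N$ is $C^k$ near $x$.*

*Proof.* Near $X_u$ the manifold is analytic. At $x\in\Sigma$, [9, Theorem 1.2] gives a $C^k$ centre manifold. It has the same germ as $N$, by Proposition 2.2(4) applied at $x$.

At $x\in X_s$, (7) gives
$$h=G(F,h\circ F),\qquad F(y,\zeta)=(y,\zeta/\mu(y)).$$
The function $h$ is analytic where $\zeta\ne0$. An $F$-orbit starting near $x$ can leave a given neighbourhood only with $\zeta$ bounded away from zero. As $\nu|\mu|^{-k}<1$, Lemma 5.2 applies. ∎

Theorem 1.2 follows from Propositions 2.2(4), 3.1 and 3.2.

## 4 Smoothness of the locally invariant foliation

Write $E=T\mathcal F$. Identify planes near $E^-_{x_0}$ with graphs of linear maps $L:E^-_{x_0}\to T_{x_0}N$, and write $Df_w=\begin{pmatrix}A_1&A_2\\A_3&A_4\end{pmatrix}$ on $T_{x_0}N\oplus E^-_{x_0}$. Taking the preimage of a plane under $Df_w$ is the analytic map
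$$G_w(L)=(A_1-LA_3)^{-1}(LA_4-A_2).$$
For $B$ small, $G_w$ is a uniform contraction of a fixed ball of planes, even if $Df_w$ is singular. We have $E(w)=G_w(E(f(w)))$.

**Proposition 4.1.** *Every stable foliation of radius $r\le r_0$ has tangent field $E$ on $B_{cr}$. Near $x_0$, the field $E$ is analytic on $\mathcal B$, and the leaves are graphs over $E^-_{x_0}$ with uniformly bounded derivatives of each order.*

*Proof.* The orbit of $w\in B_{cr}$ converges to some $y\in X\cap B_r$. Along it, the tangent planes of both foliations converge to $E_y^-$. Pulling back by the contractions $G$ shows that the planes agree at $w$.

A point $y\in X_s\cap B$ has small forward-invariant complex neighbourhoods. On these, the iterated preimages of the constant plane $E_y^-$ converge uniformly to a holomorphic extension of $E$. Analyticity passes to the basin by pulling back.

Finally, if $w+d_0$ is on the local leaf through $w$, then $d_j=f^j(w+d_0)-f^j(w)$ is $O(\theta^j|d_0|)$. So $(d_j)$ is the fixed point of the Lyapunov–Perron operator in the norm $\sup_j\theta^{-j}|d_j|$, with the $E^-_{x_0}$-component of $d_0$ as parameter. This operator is holomorphic, and is a uniform contraction on a complex ball independent of $w$. Cauchy's estimates give the derivative bounds. ∎

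**Proposition 4.2.** *If the step size is admissible and $(\mathrm F_k)$ fails at $x\in X\cap B_{cr_0}$, then $\mathcal F$ is not $C^k$ near $x$.*

*Proof.* Suppose that it is, and take $O\subset X_u$ and $m=m_{ij}$ from Lemma 2.5. After shrinking $O$, the spectral projection of a suitable fixed vector gives a nonzero $m$-eigenvector $e_0$ at each point of $O$. Let $e$ be its extension along $\psi$ given by Lemma 5.1. Trivialise $E^+$ over $O$, so that $f(\psi(y,z))=\psi(y,\mu(y)z)$.

**An identity at departure:** Fix $y\in O$. For small $z$, choose linear isomorphisms
$$\Theta_z:(T_yX\oplus\mathbb R)\oplus E_y^-\to\mathbb R^{2n^2},$$
analytic in $z$, which equal $D\psi_{(y,z)}$ on the first summand and send $e_0$ to $e(y,z)$. Take $\Theta_0$ to be the inclusion on $E_y^-$. The leaf through $\psi(y,z)$ has a parametrisation
$$u\mapsto\psi(y,z)+\Theta_z(\gamma(z,u),u).$$
By the implicit function theorem, $\gamma$ is $C^k$. By Proposition 4.1, its $u$-derivatives of each order are uniformly bounded.

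Let $\gamma_0(z,s)$ be the $T_yX$-component of $\gamma(z,se_0)$, and put $\varphi(z)=\partial_s\gamma_0(z,0)$. Thus $\varphi$ is determined by the requirement that $e+D\psi(\varphi,\chi)\in E$ for some scalar $\chi$. In the coordinates $(y,z)$, the map $Df$ preserves $T_yX$-components. Invariance of $E$ therefore gives
$$\varphi(z)=m\,\varphi(\mu z).\tag{9}$$

Let $d(\delta)$ be the uniform distance on $[-\delta,\delta]$ from $\varphi$ to the polynomials of degree less than $k$. For any $l$, numerical differentiation gives constants $c_i$ with
$$\varphi(z)=\tau^{-1}\sum_{i=0}^lc_i\,\gamma_0(z,i\tau)+O(\tau^l).$$
Taylor's theorem in $z$ then yields $d(\delta)=O(\delta^k/\tau+\tau^l)$. Hence $d(\delta)=O(\delta^{k'})$ for every $k'<k$.

By (9), $d(\delta/|\mu|)=|m|\,d(\delta)$. Choosing $k'$ with $|m||\mu|^{k'}>1$ and iterating gives $d=0$. So $\varphi$ is a polynomial, and (9) and nonresonance make it zero. Writing $\dot\psi=z\partial_z\psi$, we conclude that
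$$e\in E+\mathbb R\dot\psi\qquad\text{for } y\in O,\ z\ne0.\tag{10}$$
This holds first for small $z$, and then for all $z$ by invariance.

**Continuation at arrival:** Choose a collar $\mathcal C$ and a point $\xi_0\in\mathcal C\cap\Omega^*$ over $O$. Take it so close to the zero section that $e$ and $\dot\psi$ are independent near it.

Vectors of $E$ contract at rate $\theta<|\mu|$. Differentiating $\pi\circ f^j=\pi$ and (8) shows that they are annihilated by $D\pi$ and by $D\Phi_{11}$. For a linear functional $\Lambda$ on the ambient space, put
$$W=\Lambda(D\pi\,e)\,\dot\psi-\Lambda(D\pi\,\dot\psi)\,e.$$
If $e+\chi\dot\psi\in E$, then $D\pi\,e=-\chi D\pi\,\dot\psi$, so $W$ is a multiple of $e+\chi\dot\psi$. By (10), we get the identities
$$D\pi\,W=0,\qquad \Pi_1^P(D\Phi\,W)\Pi_1^Q=0$$
at real points near $\xi_0$, and hence as holomorphic germs.

The loops of Proposition 2.4 fix the departure eigenvalues, so they return $e$ and $W$ to themselves. They carry $(\Pi_1^P,\Pi_1^Q)$ to every other pair. Therefore $D\Phi\,W=0$.

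Since $(\pi,\Phi)$ is a chart near the arrival point, $Df^jW=0$ near $\xi_0$ for some $j$. The function $\det Df^j\circ\psi$ is analytic in $z$ and nonzero at $z=0$, so $W=0$. Independence of $e$ and $\dot\psi$ now gives $\Lambda(D\pi\,\dot\psi)=0$ for every $\Lambda$.

Thus $D\pi\,\dot\psi$ vanishes near $\xi_0$, and so on all of the connected set $\Omega$. The arrival point is then constant along every ray of $\mathcal C$. This includes rays over diagonal points near the edge, which contradicts Lemma 5.4. ∎

**Proposition 4.3.** *If $(\mathrm F_k)$ holds at $x\in X\cap B_{cr_0}$, then $E$, and hence $\mathcal F$, is $C^k$ near $x$.*

*Proof.* For $x\in X_s$ use Proposition 4.1. Otherwise apply Lemma 5.2 to $E(w)=G_w(E(f(w)))$. The relevant spectral radii are $\nu(x)$ and $|\mu(x)|$, so only the exit condition needs checking.

If $x\in\Sigma$, then by Proposition 2.2(3) orbits starting close enough to $x$ never leave a given neighbourhood. If $x\in X_u$, then by (6) an orbit starting near $x$ shadows an orbit $\psi(y,\mu(y)^jz)$, with $y$ near $x$. As the starting point tends to $x$, the exit points accumulate on a compact subset of $\psi(E_x^+\setminus0)\subset\mathcal B$. Near this set $E$ is analytic.

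Frobenius' theorem gives $C^k$ charts for the integrable $C^k$ field $E$. ∎

Theorem 1.3 follows from Propositions 4.1–4.3.

*Proof of Corollary 1.4.* Near $x_0$, the function $\nu$ stays in a compact subinterval of $(0,1)$, while $\log|\mu|$ vanishes at $x_0$ with nonzero gradient. For large $k$, each of $(\mathrm M_k)$ and $(\mathrm F_k)$ therefore fails at a minimiser at distance $O(1/k)$ from $x_0$. Theorems 1.2 and 1.3 give the upper bounds on the radii, and exclude $C^\infty$ objects.

Conversely, both inequalities hold on $X\cap B_{c_1/k}$ for some $c_1>0$. The manifold $N$ is $C^k$ near these points and analytic off $X$. Every orbit from $B_{cc_1/k}$ converges to one of these points, near which $E$ is $C^k$. Pulling back shows that $E$ is $C^k$ on all of $B_{cc_1/k}$. ∎

## 5 Technical lemmas

The first lemma provides the linearisations at the two ends of an orbit.

**Lemma 5.1.**

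1. *On the subset of $\mathcal B$ where $\pi$ is nonresonant, there is a holomorphic matrix-valued function $\Phi$ with $\Phi=R+O(|R|^2)$ near $X^{\mathbb C}_s$ and $\Phi\circ f=\Phi-P(\pi)\Phi-\Phi Q(\pi)$.*
2. *Let $x\in X_u^{\mathbb C}$ be nonresonant, and let $e_0$ be an eigenvector for a multiplier $m\ne\mu$. There is a unique entire function $e$ on $E_x^+$ with $e(0)=e_0$ and $Df_{\psi(\xi)}e(\xi)=m\,e(\mu\xi)$. It is linear in $e_0$ and depends holomorphically on the data.*

*Proof.* In the chart $(\pi,R)$, the map $f$ is a holomorphic family of contractions in $R$, with linear part $M:R\mapsto R-PR-RQ$. Choose $d$ with $\max|m_{ij}|^{d+1}<\min|m_{ij}|$. Nonresonance determines a polynomial $\Phi_d$ in $R$ which solves the equation to order $d$, with coefficients holomorphic in $\pi$. Then $M^{-j}\Phi_d\circ f^j$ converges locally uniformly to the unique solution. The functional equation extends it along the basin.

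For the second statement, expand $Df_{\psi(z)}=\sum A_jz^j$ and $e=\sum e_jz^j$. The equation becomes
$$(m\mu^j-A_0)e_j=\sum_{i<j}A_{j-i}e_i.$$
For $j\ge1$ the matrices on the left have inverses bounded uniformly in $j$, and locally uniformly in $x$. The series therefore converges near zero by majorants. The functional equation extends it to the whole line. ∎

The next lemma is a variant of the $C^r$ section theorem [6] for analytic data.

**Lemma 5.2.** *Let $F$ be real analytic near a fixed point $x$. Let $h$ be continuous near $x$ and satisfy $h(w)=G(w,h(F(w)))$, with $G$ real analytic. Suppose that the spectral radii $\alpha_0$ of $\partial_2G(x,h(x))$ and $\Lambda_0$ of $DF_x$ satisfy $\alpha_0\max\{1,\Lambda_0\}^k<1$.*

*Suppose also that, for each sufficiently small neighbourhood $O$ of $x$, the first exit points from $O$ of orbits starting close enough to $x$ lie in a compact set near which $h$ is analytic. Then $h$ is $C^k$ near $x$.*

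*Proof.* Choose $\alpha>\alpha_0$ and $\Lambda>\max\{1,\Lambda_0\}$ with $s=\log(1/\alpha)/\log\Lambda>k$. In adapted norms, choose a small complex ball $H$ about $h(x)$, and then a much smaller ball $O$ about $x$. On the complex ball $2O$, the map $F$ is $\Lambda$-Lipschitz and $G(w,\cdot)$ is an $\alpha$-contraction of $H$.

Let $w$ be real and near $x$, and put $\delta=c_2\Lambda^{-j}$ with $c_2$ small. If the first $j$ iterates of $w$ lie in $O$, iterate the equation $j$ times and replace $h\circ F^j$ by $h(x)$. Otherwise iterate it up to the exit time and use the holomorphic extension of $h$ there. In either case we obtain a holomorphic $H$-valued function on the complex $\delta$-ball about $w$. At real points it differs from $h$ by $O(\alpha^j)=O(\delta^s)$.

By Cauchy's estimates, the $l$th differences of $h$ with step $\tau$ are $O(\delta^s+(|\tau|/\delta)^l)$. Taking $\delta\asymp|\tau|^{l/(l+s)}$ gives the bound $O(|\tau|^{sl/(l+s)})$, whose exponent exceeds $k$ for large $l$. A continuous function whose $l$th differences are uniformly $O(|\tau|^{s'})$, with $k<s'<l$, is $C^k$ by the characterisation of Hölder–Zygmund spaces through differences [17, §2.5.12]. ∎

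We now prove the transversality used in Proposition 2.4.

**Lemma 5.3.** *Suppose $\omega\notin\mathbb Z$. Let $\xi\in\Omega$ be real and lie over a positive diagonal point $(U,V)$ with $u_1<v_1$ and $u_1^2+v_1^2=2+\varepsilon$. Suppose that $v_2$ equals the arrival value of $v_1$. If $\varepsilon>0$ is small enough, there is a matrix $Z$, supported in the entries $(1,2)$ and $(2,1)$, such that*
$$\frac{d}{ds}\Big|_{s=0}Q_{12}\big(\pi_{\rm a}(\xi(s))\big)\ne0$$
*for every curve $\xi(s)$ through $\xi$ lying over $(Ue^{sZ},e^{-sZ}V)$.*

*Proof.* We show that the variational equation converges to a solvable differential equation as $\varepsilon\to0$.

**The scalar orbit:** Use the coordinates (4) for the map (3). At $(u_*,v_*)$ we have $|\nabla\lambda|=2\sqrt2\,\kappa$ and $|\nabla\rho|=\sqrt2$. With the appropriate choice of sign, therefore,
$$a=\sqrt2\,\kappa\rho\,(1+O(\varepsilon)).$$
By (5), $t_j$ decreases from $\varepsilon$ to $-\varepsilon+O(\varepsilon^2)$. Index the orbit so that $t_0\ge0>t_1$.

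By (4), the pair $(t_j,|a_j|)/\varepsilon$ follows Euler's scheme for $\dot t=-a^2$, $\dot a=ta$, with step $\varepsilon$ and error $O(\varepsilon^2)$ per step. It converges to $(-\tanh\vartheta,\operatorname{sech}\vartheta)$, locally uniformly in $\vartheta=\varepsilon j$. Monotonicity of $t_j$ and (4) then give
$$|a_j|\le C\varepsilon e^{-\varepsilon|j|/2}\qquad\text{for all } j.\tag{11}$$

**The variational equation:** Let $\delta_j=(U_{12},V_{12},U_{21},V_{21})$ denote these four entries of the $s$-derivative of $\psi(\mu^j\xi(s))$ at $s=0$. As $j\to-\infty$ and $j\to+\infty$, they converge to the corresponding entries of the derivatives of the departure and arrival points. With $R_{12}=v_2U_{12}+u_1V_{12}$ and $R_{21}=v_1U_{21}+u_2V_{21}$, linearising (2) gives the closed system
$$\begin{aligned}U_{12}'&=U_{12}-v_2R_{12}-\rho V_{21},& V_{12}'&=V_{12}-u_1R_{12},\\ U_{21}'&=U_{21}-v_1R_{21},& V_{21}'&=V_{21}-u_2R_{21}-\rho U_{12}.\end{aligned}$$
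Put $L_1=u_1^2+v_2^2$ and $L_2=u_2^2+v_1^2$. Then $L_1=2+O(\varepsilon)$ and $L_2=L+O(\varepsilon)$, where $L=1+\kappa+\sigma_2^2/(1+\kappa)\in(1,2)$. Use the moving orthonormal coordinates
$$\alpha=\frac{R_{12}}{\sqrt{L_1}},\quad \tau_1=\frac{u_1U_{12}-v_2V_{12}}{\sqrt{L_1}},\quad \beta=\frac{R_{21}}{\sqrt{L_2}},\quad \tau_2=\frac{u_2U_{21}-v_1V_{21}}{\sqrt{L_2}}.$$
In one step the vector $(v_2,u_1)$ turns through the angle $-\rho v_1v_2/L_1+O(\rho^2)$, and $(v_1,u_2)$ turns through $O(\rho)$. Hence $\beta'=(1-L_2)\beta+O(|\rho||\delta|)$. Up to errors $O(|\rho|(\varepsilon|\delta|+|\beta|))$, we also have
$$\begin{aligned}\alpha'&=(1-L_1)\alpha+\frac{\rho v_1v_2}{\sqrt{L_1}}\Big(\frac{\tau_1}{\sqrt{L_1}}+\frac{\tau_2}{\sqrt{L_2}}\Big),\\ \tau_i'&=\tau_i+\frac{\rho v_1v_2}{\sqrt{L_1L_i}}\,\alpha+\frac{\rho u_1v_1}{\sqrt{L_1L_2}}\,\tau_{3-i}.\end{aligned}\tag{12}$$

Along the hyperbola $u_1v_1=\sigma_1$ we have $d(u_1^2)/dt=-b+O(\varepsilon)$. At arrival, $L_1-2=t$ by the choice of $v_2$. So for a constant $c_3$,
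$$L_1-2=T+c_3a+O(\varepsilon|a|),\qquad T=-\varepsilon-b(t+\varepsilon)+O(\varepsilon^2)<0.$$
Set $g=(1+b)(2^{-1/2},L^{-1/2})$. By (1), $K:=|g|^2=\omega(\omega+b)$. With the same errors, (12) becomes
$$\alpha'=-(1+T+c_3a)\alpha+a\,g\cdot\tau,\qquad \tau'=\tau+a\alpha g+aJ\tau,$$
where $J$ is a constant matrix.

At departure $\alpha=\beta=0$ and $\tau=(Z_{12}\sqrt{L_1},Z_{21}\sqrt{L_2})$. Choose $Z$ so that $\tau=g/K$ there. Each step has norm at most $1+O(|a_j|)$, so (11) gives $|\delta_j|=O(1)$. Then $\beta_j=O(\varepsilon)$, and every error is $O(\varepsilon|a_j|)$.

Since $a'=-a+O(\varepsilon|a|)$, the substitution
$$A=-\operatorname{sign}(a)\,(1+\tfrac12c_3a)\,\alpha,\qquad S=g\cdot(\tau+\tfrac12aJ\tau)$$
removes the alternating terms:
$$A'=(1+T)A+|a|S+O(\varepsilon|a|),\qquad S'=S-K|a|A+O(\varepsilon|a|).$$

**The limit:** By (11), the errors sum to $O(\varepsilon)$. Also by (11), the steps with $|\vartheta|>\vartheta_0$ change $S$ by $O(e^{-\vartheta_0/2})$, and $A=O(e^{-\vartheta_0/2})$ at $\vartheta=-\vartheta_0$. Let $\varepsilon\to0$ and then $\vartheta_0\to\infty$. The arrival value of $S$ converges to $S(+\infty)$, where
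$$\dot A=(b\tanh\vartheta-1-b)A+S\operatorname{sech}\vartheta,\qquad \dot S=-KA\operatorname{sech}\vartheta,\qquad (A,S)(-\infty)=(0,1).$$
Eliminating $A$ and putting $z=(1+\tanh\vartheta)/2$ gives
$$z(1-z)S_{zz}+(1+b)(1-z)S_z+KS=0.$$
As $b>0$, the only solution with limit $1$ at $z=0$ is ${}_2F_1(-\omega,\omega+b;1+b;z)$. Gauss's summation formula gives
$$S(+\infty)=\frac{\Gamma(1+b)}{\Gamma(1-\omega)\,\Gamma(1+b+\omega)},$$
which is nonzero because $\omega\notin\mathbb Z$.

At arrival $\alpha=\beta=0$, so the derivative of $Q_{12}$ is
$$v_1V_{12}+v_2V_{21}=-v_1v_2\Big(\frac{\tau_1}{\sqrt{L_1}}+\frac{\tau_2}{\sqrt{L_2}}\Big)=-2\kappa S+O(\varepsilon).$$
This is nonzero for small $\varepsilon$. ∎

The last lemma uses Pólya's theorem [11]: if $F$ and $G$ are entire and $F\circ G$ has finite order, then $G$ is a polynomial or $F$ has order zero.

**Lemma 5.4.** *For the scalar map (3), let $x\in X_u$ be close to $(u_*,v_*)$, with unstable curve $\psi:\mathbb C\to\mathbb C^2$. Then $\pi\circ\psi$ is not constant on either real ray.*

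*Proof.* Suppose that $\pi\circ\psi=y$ on one ray. Since $\mu<0$, this holds on both. Then $\psi(z)\to y$ as $z\to\pm\infty$, within the germ $W$ at $y$ of the smooth complex curve $\pi^{-1}(y)$.

Irreducible germs of analytic curves in $\mathbb C^2$, with their normalisations as charts, form a Hausdorff space whose components are Riemann surfaces. Let $\mathcal S$ be the component containing $W$, and let $\iota:\mathcal S\to\mathbb C^2$ be the base-point map. Sending $z$ to the germ parametrised by $\psi$ near $z$ defines a nonconstant holomorphic map $\tilde\psi:\mathbb C\to\mathcal S$. It satisfies $\psi=\iota\circ\tilde\psi$, and $\tilde\psi(z)\to W$ as $z\to\pm\infty$.

The surface $\mathcal S$ is not compact, because $\iota$ is nonconstant. It is not hyperbolic, because $\tilde\psi$ is nonconstant. So it is $\mathbb C$ or $\mathbb C^*$.

Suppose $\mathcal S=\mathbb C$. Complex conjugation of germs is an antiholomorphic involution of $\mathcal S$, and its fixed set is a line containing $\tilde\psi(\mathbb R)$. By Proposition 2.2(2), $\psi'\ne0$ on $\mathbb R$, so $\tilde\psi$ moves strictly monotonically along that line. It cannot have the same limit at both ends.

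Suppose $\mathcal S=\mathbb C^*$. Then $\tilde\psi=e^G$, where $G$ is entire, nonconstant, and has a finite limit along $\mathbb R_+$. So $G$ is not a polynomial. A nonconstant component of $\iota\circ\exp$ is periodic, and therefore has order at least one. By Pólya's theorem $\psi$ has infinite order. But (3) is cubic, so $|\psi(\mu z)|\le C(1+|\psi(z)|)^3$, and $\psi$ has order at most $\log3/\log|\mu|$. This is a contradiction. ∎

## Declaration of AI assistance

This paper was written by an AI system. Its proofs have not been refereed or checked by computer.
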